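# Exactly When the MLE Is Inadmissible for Evaluation Aggregation Under Levels of Expertise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary evaluations from people with different levels of expertise can be aggregated by maximizing the likelihood jointly over the answers and the accuracies. Rastogi, Stelmakh, Shah and Balakrishnan showed that this maximum likelihood estimator (MLE) is asymptotically inadmissible when each question has two non-experts and one expert. We settle the question for all panels, with any number of evaluators and levels. The MLE is asymptotically inadmissible if and only if the lower levels together can outvote the narrowest majority at the top level. Its excess risk can approach 0.345. We construct an estimator that is never worse than the MLE, up to a nearly exponentially small term, and is asymptotically optimal. This term cannot be removed: the MLE is admissible for every finite number of questions.**

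***Index Terms*—MLE, admissibility, crowdsourcing, compound decisions**

## I. Introduction

Program committees mix senior and junior reviewers, and labeling platforms mix workers from several pay grades. The ranking of these groups is usually known, but their accuracies are not. The weight given to each group must therefore be learned from the evaluations.

A standard model for this task is due to Dawid and Skene [4], and Oyama et al. [9] add expertise information to it. Gao and Zhou [5] obtain optimal rates for a marginal likelihood method when the number of evaluators grows. With a fixed panel, joint maximization over answers and accuracies is a Neyman-Scott problem [7]. Bryant and Williamson [3] showed that such classification likelihoods give asymptotically biased parameter estimates. Bias alone does not imply worse answers, because different accuracies can induce the same voting rule.

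The closest work is that of Rastogi et al. [10]. For two non-experts and one expert, they give a plug-in estimator that beats the joint MLE by a constant for some accuracies. For all accuracies, it loses at most $O(m^{-1/2})$ once the number of questions $m$ exceeds a parameter-dependent threshold. Their simulations suggest that other panels behave similarly, and they ask for an optimal estimator. We know of no later proof covering other panels.

We strengthen their result in four ways.

- We determine exactly which panels make the MLE asymptotically inadmissible (Theorem 1).
- We replace the term $O(m^{-1/2})$ by $e^{-m^{1-o(1)}}$, uniformly over the parameters, with an asymptotically optimal estimator (Theorem 2).
- We show that no estimator dominates the MLE exactly at any finite $m$ (Theorem 3).
- We find the largest excess risk of the MLE for panels of individually weak evaluators (Theorem 4).

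## II. Problem Setup

There are $m$ questions with unknown answers $x^*\in\{\pm1\}^m$. Each is evaluated by a *panel* with $n_k\ge1$ evaluators at level $k\in[K]$, where $K$ is the top level. Put
$$N=\sum_k n_k,\qquad h=n_K,\qquad \ell=N-h,\qquad r=\begin{cases}1&h\text{ odd},\\2&h\text{ even}.\end{cases}$$
Thus $r$ is the narrowest winning margin at the top level.

Votes are independent, and a vote at level $k$ is correct with probability $(1+\theta_k)/2$. The unknown vector $\theta$ lies in $\Theta=\{0\le\theta_1\le\dots\le\theta_K\le1\}$. The votes on question $i$ form $y_i\in\{\pm1\}^N$, and $S(y)\in\mathbb Z^K$ lists the vote sums of the levels.

We write $P_\theta$ and $\mathbb E_\theta$ for the law and expectation of a vote vector when the answer is $+1$. Let $\mathcal W=\{w\in\mathbb R^K:0\le w_1\le\dots\le w_K\}$. If $\theta=\tanh w$ coordinatewise, then
$$P_\theta(y)=\frac{2^{-N}e^{\langle w,S(y)\rangle}}{Z(w)},\qquad Z(w)=\prod_k(\cosh w_k)^{n_k}.\tag{1}$$

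**Evaluation metric:** The risk $R_m(\hat x;x^*,\theta)$ is the expected fraction of wrong answers. Let $\bar R_m(\hat x;\theta)$ be its maximum over $x^*$. The MLE is *asymptotically inadmissible* if some estimator $\hat x$ satisfies
$$\liminf_{m\to\infty}\big[\bar R_m(\hat x_{\rm MLE};\theta)-\bar R_m(\hat x;\theta)\big]\ge0$$
for all $\theta\in\Theta$, with strict inequality for some $\theta$. As in [10], the gain must then hold whatever the true answers are.

**Maximum likelihood estimator (MLE):** Let $U(x)=\frac1m\sum_i x_iS(y_i)$. The log-likelihood of answers $x$ and accuracies $\eta$ is $m[L(\eta,U(x))-N\log2]$, where
$$L(\eta,u)=\sum_k\Big[\frac{n_k+u_k}{2}\log(1+\eta_k)+\frac{n_k-u_k}{2}\log(1-\eta_k)\Big]$$
and $0\log0=0$. The MLE therefore maximizes $G(U(x))$, where
$$G(u)=\max_{\eta\in\Theta}L(\eta,u)=\sup_{w\in\mathcal W}\big[\langle w,u\rangle-\log Z(w)\big].\tag{2}$$

Extending the convention of [10], ties go to higher expertise: among the maximizers we take the lexicographically largest $(U_K,\dots,U_1)$. If $S(y_i)=0$, the likelihood does not involve $x_i$, and we set $x_i=y_{i1}$. Negating $y_i$ negates the $i$th output and changes no other, so the risk of the MLE does not depend on $x^*$.

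The function $G$ is finite, convex and lower semicontinuous on the box $\prod_k[-n_k,n_k]$. Such a function on a polytope is continuous [12, Theorem 10.2]. Define
$$D(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\tag{3}$$
so that $D'=\operatorname{atanh}$. Dropping the constraints on $\eta$ gives
$$G(u)\le G_0(u):=\sum_k n_kD(u_k/n_k),\tag{4}$$
with equality if $0\le u_1/n_1\le\dots\le u_K/n_K$.

## III. Main Results

### A. Proposed estimator

We first describe two benchmarks that know the parameters.

**Oracle MLE:** Suppose $v\in\mathcal W$ satisfies $\langle v,S(y)\rangle\neq0$ whenever $S(y)\ne0$. Define $f_v(y)=\operatorname{sign}\langle v,S(y)\rangle$ if $S(y)\ne0$, and $f_v(y)=y_1$ otherwise. These weighted majority rules form a finite set $\mathcal F$. A rule $f\in\mathcal F$ has risk $R_f(\theta)=P_\theta(f=-1)$.

By (1), the weights $\operatorname{atanh}\theta$ are optimal, as is well known [8]. Perturbing them if necessary, and using continuity when $\theta_K=1$, we get
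$$R^\circ(\theta):=\min_{f\in\mathcal F}R_f(\theta)=\frac12\sum_y\min\{P_\theta(y),P_\theta(-y)\}.$$
This is the Bayes risk when $\theta$ is known and $x^*$ is uniform. Hence $\bar R_m(\hat x;\theta)\ge R^\circ(\theta)$ for every estimator.

The next two lemmas describe the MLE in terms of $\mathcal F$. For $f\in\mathcal F$ let $u_f(\theta)=\mathbb E_\theta[fS]$, and let $\mathcal M(\theta)$ be the set of rules that maximize $G(u_f(\theta))$.

**Lemma 1.** *For each $m$ there are a finite set $\mathcal V\subset\mathcal W$ and constants $c_v$ such that, for every data set, $U(\hat x_{\rm MLE})$ is the unique maximizer of*
$$\tilde G(u)=\max_{v\in\mathcal V}\,[\langle v,u\rangle-c_v]$$
*over the values of $U$. This maximizer determines $x_i$ whenever $S(y_i)\ne0$. Moreover, the MLE applies one data-dependent rule $\hat f\in\mathcal F$ to all questions.*

**Lemma 2.** *As $m\to\infty$, every limit point of $\bar R_m(\hat x_{\rm MLE};\theta)$ lies between $\min_{f\in\mathcal M(\theta)}R_f(\theta)$ and $\max_{f\in\mathcal M(\theta)}R_f(\theta)$.*

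**Bayes envelope:** The second benchmark comes from compound decision theory [6], [11]. Let $\pi$ be the fraction of answers equal to $+1$. For $\xi=(\pi,\theta)$ put
$$Q_\xi(1,y)=\pi P_\theta(y),\qquad Q_\xi(-1,y)=(1-\pi)P_\theta(-y),$$
$$q_\xi(y)=Q_\xi(1,y)+Q_\xi(-1,y),\qquad d_\xi(y)=Q_\xi(1,y)-Q_\xi(-1,y).$$
The envelope is $R^{\rm env}(\xi)=\sum_y\min_xQ_\xi(x,y)$. Every $f\in\mathcal F$ is odd, so $R_f(\theta)=\sum_yQ_\xi(-f(y),y)$. Thus $R^{\rm env}\le R^\circ$.

**Corrected MLE:** Our estimator overturns an answer of the MLE only when all plausible parameters favor doing so.

> **Algorithm 1: The corrected MLE $\hat x_{\rm C}$.**
>
> **Input:** The votes and a tolerance $\epsilon_m>0$. Set $\delta=\epsilon_m+N/m$.
>
> (1) Compute $\hat x_{\rm MLE}$ and the empirical distribution $\hat q$ of $y_1,\dots,y_m$.
>
> (2) Let $\mathcal C$ be the set of $\xi\in[0,1]\times\Theta$ whose coordinates are multiples of $1/m$ and which satisfy $\max_y|q_\xi(y)-\hat q(y)|\le2\delta$.
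>
> **Output:** Reverse $\hat x_{{\rm MLE},i}$ if $\mathcal C\ne\emptyset$ and $\hat x_{{\rm MLE},i}\,d_\xi(y_i)<-2\delta$ for all $\xi\in\mathcal C$. Otherwise keep it.

For a fixed panel the running time is polynomial in $m$, since Lemma 1 reduces step (1) to a search over $\mathcal F$.

### B. Asymptotic inadmissibility of MLE

*a) Negative result:* Our main theorem sorts all panels into two classes.

**Theorem 1.** *Fix any panel.*

*(a) If $\ell>r$, there are an open ball $B\subset\Theta$ and a constant $c_0>0$ such that, for all $\theta\in B$,*
$$\liminf_{m\to\infty}\bar R_m(\hat x_{\rm MLE};\theta)\ge R^\circ(\theta)+c_0.$$

*(b) If $\ell\le r$, then $\bar R_m(\hat x_{\rm MLE};\theta)=R^\circ(\theta)$ for all $m$ and $\theta$.*

*b) Positive result:* The corrected MLE removes this excess risk.

**Theorem 2.** *(a) For all $m$, $x^*$ and $\theta$,*
$$R_m(\hat x_{\rm C};x^*,\theta)\le R_m(\hat x_{\rm MLE};x^*,\theta)+2^{N+2}e^{-2m\epsilon_m^2}.$$

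*(b) If $N\ge3$, $\theta_1>0$, $\epsilon_m\to0$ and $m\epsilon_m^2\to\infty$, then*
$$\max_{x^*}\big|R_m(\hat x_{\rm C};x^*,\theta)-R^{\rm env}(\pi,\theta)\big|\to0.$$

*(c) The risk of any estimator, averaged over the $x^*$ with a given $\pi$, is at least $R^{\rm env}(\pi,\theta)-C_\theta/\sqrt m$. Here $C_\theta$ depends only on $\theta$ and the panel.*

One may take $\epsilon_m=1/\log(m+1)$. Since $\ell>r$ implies $N\ge3$, the two theorems give the following.

**Corollary 1.** *The MLE is asymptotically inadmissible if and only if $\ell>r$.*

**Remark 1.** With two levels, the condition asks for at least three non-experts, or for two non-experts and an odd number of experts. This covers the theorem of [10] and all the panels simulated there. With one evaluator per level, the condition is $N\ge3$.

**Remark 2.** If an estimator treats the questions symmetrically, its risk depends on $x^*$ only through $\pi$. Under the conditions of (b), $\hat x_{\rm C}$ is therefore asymptotically best among such estimators at every $x^*$. The plug-in estimator of [10] has risk at least $R^\circ$ at every $x^*$, so it is suboptimal for sufficiently unbalanced answers when $\theta_K<1$. This further gain from imbalance is the effect found by Robbins [11], and (c) is a version of a result of Hannan and Robbins [6]. Theorem 1 does not rely on imbalance.

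*c) Finite samples:* Some additive term in Theorem 2(a) is unavoidable.

**Theorem 3.** *For every panel and every $m$, the MLE is admissible. That is, a possibly randomized estimator whose risk is at most that of the MLE at every $(x^*,\theta)$ has the same risk as the MLE at every $(x^*,\theta)$.*

### C. Proofs of the lemmas and Theorems 1–3

**Proof of Lemma 1.** Over all data sets, $U$ takes finitely many values. For large $b$, the vector $e=(1,b,\dots,b^{K-1})$ orders them lexicographically through $\langle e,u\rangle$. For small $\epsilon>0$, the function $G(u)+\epsilon\langle e,u\rangle$ then orders them strictly, first by $G$ and then by the tie-breaking rule.

Restricting the supremum in (2) to a suitable finite set changes these finitely many values arbitrarily little, and so preserves their order. This gives $\tilde G$, with $v=w+\epsilon e$ and $c_v=\log Z(w)$.

Let $U(x)$ be the maximizer, and let $v$ attain $\tilde G(U(x))$. Every other value of $U$ has a strictly smaller inner product with $v$. Reversing one coordinate of $x$ shows that $x_i\langle v,S(y_i)\rangle>0$ whenever $S(y_i)\ne0$. A small generic perturbation of $v$ within $\mathcal W$ gives $\hat f$. ∎

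**Proof of Lemma 2.** Take $x^*=(1,\dots,1)$. Almost surely, for each $f\in\mathcal F$, the average of $f(y_i)S(y_i)$ tends to $u_f(\theta)$ and the error fraction of $f$ tends to $R_f(\theta)$. By continuity of $G$, eventually $\hat f\in\mathcal M(\theta)$. Fatou's lemma, applied to the loss and to one minus the loss, gives the claim. ∎

**Proof of Theorem 1(b).** Let $f\in\mathcal F$ follow the highest level with a nonzero vote sum. We claim that $f\langle w,S\rangle\ge0$ for all $w\in\mathcal W$. If $S_K\neq0$, this follows from $|w_KS_K|\ge rw_K\ge\ell w_K$. If $S_K=0$, at most two evaluators remain, and the claim is immediate.

So $f$ is optimal at every $\theta$. The answers $x_i=f(y_i)$ also maximize $\langle w,U(x)\rangle$ for all $w\in\mathcal W$ at once. By Lemma 1 they are the MLE. ∎

**Proof of Theorem 1(a).** It suffices to find one $\theta_0\in\Theta$ at which $\mathcal M(\theta_0)$ contains no optimal rule. Near $\theta_0$, continuity gives $\mathcal M(\theta)\subseteq\mathcal M(\theta_0)$ and a positive lower bound on $R_f-R^\circ$ for these rules. Lemma 2 then applies.

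Suppose instead that $\mathcal M(\theta)$ always contains an optimal rule. We derive an analytic identity along a curve where two rules are both optimal, and then refute it.

*Step 1: Two neighboring rules.* Choose $v_1<\dots<v_{K-1}$ in $[1,1+\frac1{4\ell}]$, linearly independent over $\mathbb Q$. Put
$$v_K=\frac1r\sum_{k<K}n_kv_k,\qquad s=(-n_1,\dots,-n_{K-1},r).$$
Then $v_K\ge3/2>v_{K-1}$. The lower levels contribute at most $rv_K$ in absolute value to $\langle v,S\rangle$, with equality only when they are unanimous. Hence $S_K\langle v,S\rangle\ge0$. Together with rational independence, this shows that $\langle v,S\rangle=0$ only for $S\in\{0,s,-s\}$.

Let $e_k$ be the $k$th unit vector, and let $f^\pm=f_{v\pm\epsilon e_K}$ for small $\epsilon>0$. These rules do not depend on $\epsilon$, and they differ only on $S=\pm s$. For $t>0$, the rule $f^\pm$ is the only optimal member of $\mathcal F$ at $\tanh(t(v\pm\epsilon e_K))$, so it lies in $\mathcal M$ there. Let $\epsilon\to0$, and write $\theta=\tanh(tv)$ and $u^\pm(t)=u_{f^\pm}(\theta)$. We obtain
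$$G(u^+(t))=G(u^-(t))\qquad\text{for all }t>0.\tag{5}$$

*Step 2: The analytic identity.* Write $T=t\langle v,S\rangle$ and $Z=Z(tv)$, and let $\operatorname{sign}0=0$. Since $f^\pm S$ is even in $y$, (1) gives $u^\pm=\mathbb E_0[f^\pm S\cosh T]/Z$. Likewise $n_k\theta_k=\mathbb E_0[S_k\sinh T]/Z$. Subtracting, for $t>0$,
$$u_k^\pm=n_k\theta_k+\beta_k\pm cs_k,\qquad \beta_k=\frac{\mathbb E_0[S_k\operatorname{sign}(T)e^{-|T|}]}Z,\qquad c=\frac{2P_0(S=s)}Z.\tag{6}$$
In particular,
$$|u_k^\pm/n_k-\theta_k|\le1/Z\le2^Ne^{-t(h+r)v_K}\le2^Ne^{-2tv_K}.\tag{7}$$

We have $1-\theta_k\sim2e^{-2tv_k}$, and the $v_k$ strictly increase. By (7), the ratios $u^\pm_k/n_k$ are therefore positive and increasing in $k$ for large $t$. Equality then holds in (4), so by (5) the function
$$F(t):=G_0(u^+(t))-G_0(u^-(t))$$
vanishes for all large $t$.

For every real $t$ the law $P_{\tanh(tv)}$ has full support. So each analytic function $u_k^\pm(t)/n_k$ either is constant or stays in $(-1,1)$. Thus $F$ is analytic on $\mathbb R$, and $F\equiv0$.

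*Step 3: A contradiction when $\ell>2r$.* By (6) and $\langle s,v\rangle=0$,
$$F(t)=\sum_k s_k\int_{-c}^{c}\Big[\operatorname{atanh}\Big(\theta_k+\frac{\beta_k+\tau s_k}{n_k}\Big)-\operatorname{atanh}\theta_k\Big]d\tau.$$
Let $t$ be large. For $k<K$, (7) and the mean value theorem show that the bracket is $O(e^{2tv_{K-1}}/Z)$. For $k=K$, convexity of $\operatorname{atanh}$ on $[0,1)$ shows that it is at least $\cosh^2(tv_K)(\beta_K+\tau r)/h$.

Every term in $\beta_K$ is nonnegative by Step 1. The outcome $S=s+2e_1$ has $T=2tv_1$, so $\beta_K\ge2^{-N}e^{-2tv_1}/Z$. Hence, for positive constants $c_1,c_2$,
$$F(t)\ge\frac{2c}{Z}\big(c_1e^{2t(v_K-v_1)}-c_2e^{2tv_{K-1}}\big).$$
Since $\ell>2r$, we have $v_K\ge5/2>v_1+v_{K-1}$. So $F(t)>0$ for large $t$, a contradiction.

*Step 4: A contradiction when $r<\ell\le2r$.* Here we show that $F(0)\ne0$. Let $a=\mathbb E_0|S_K|/h$. The formula for the mean absolute deviation of a symmetric binomial gives $P_0(S_K=r)=ah/(h+r)$, and also $P_0(S_K=0)=a$ for even $h$. At $t=0$ we thus have
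$$u_K^+/h=a,\qquad u^-=u^+-\omega s,\qquad\omega=4P_0(S=s)=\frac{2^{2-\ell}ah}{h+r}.$$
For $k<K$ we have $u_k^+/n_k=P_0(S_K=0)\,g_k$, where
$$g=\operatorname{sign}\sum_{k<K}v_kS_k,\qquad g_k=\mathbb E_0[gS_k]/n_k.$$
By the choice of $v$, the rule $g$ agrees with the simple majority of the lower evaluators whenever they are not tied. Three cases remain.

*Case $r=1$, $\ell=2$.* Here $S_K\neq0$ always, and all ratios $u_k^-/n_k$ equal $\omega=ah/(h+1)$. So $F(0)=hD(a)-(h+2)D(\omega)$. This is positive, because $(h+2)\omega^2<ha^2$ and $D(z)/z^2$ increases on $(0,1]$.

*Case $r=2$, $\ell=3$.* Here $g_k=1/2$. With $z=1/(h+2)$, all ratios $u_k^-/n_k$ equal $a(1-z)$. So
$$F(0)=hD(a)+3D(a/2)-(h+3)D(a(1-z)).$$
For $h=2$ this is $2D(1/2)+3D(1/4)-5D(3/8)$. It is a rational combination of logarithms of primes in which $\log11$ has a nonzero coefficient, so it is nonzero.

For $h\ge4$, (3) gives $F(0)=\sum_jb_ja^{2j}/(2j(2j-1))$, where
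$$b_j=h+3\cdot4^{-j}-(h+3)(1-z)^{2j}.$$
We have $b_1=-(1/2-z)^2\le-1/9$ and $b_j\le h(1-(1-z)^{2j})\le2j$. As $a\le3/8$,
$$\frac{F(0)}{a^2}\le-\frac1{18}+\frac{a^2}{3(1-a^2)}\le-\frac1{18}+\frac3{55}<0.$$

*Case $r=2$, $\ell=4$.* Here $\sum_{k<K}n_kg_k=\mathbb E_0|\sum_{k<K}S_k|=3/2$. Untied outcomes contribute $3/8$ to each $g_k$, and ties have probability $3/8$, so $0\le g_k\le3/4$. Now
$$F(0)=\int_0^\omega\Big[2\operatorname{atanh}\Big(a-\frac{2\tau}h\Big)-\sum_{k<K}n_k\operatorname{atanh}(ag_k+\tau)\Big]d\tau.$$
Put $z=a-2\omega/h=3a/4+\omega$ and $\lambda=\operatorname{atanh}(z)/z$. The first argument of $\operatorname{atanh}$ is at least $z$, and the others lie in $[0,z]$. Since $\operatorname{atanh}(x)/x$ increases,
$$F(0)\ge\lambda\int_0^\omega\Big(\frac a2-\frac{4\tau}h-4\tau\Big)d\tau=\frac{\lambda\omega a}{2(h+2)}>0.$$

Every case contradicts $F\equiv0$. ∎

**Proof of Theorem 2.** (a) Let $\hat Q$ be the empirical distribution of the pairs $(x_i^*,y_i)$. By Hoeffding's inequality, the event
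$$\mathcal E=\{\|\hat Q-Q_{(\pi,\theta)}\|_\infty\le\epsilon_m\}$$
fails with probability at most $2^{N+2}e^{-2m\epsilon_m^2}$.

Round $\theta$ down to the grid and call the resulting point $\xi_0$. Rounding changes each $P_\theta(y)$ by at most $N/m$. On $\mathcal E$ we therefore have $\|\hat Q-Q_{\xi_0}\|_\infty\le\delta$, and so $\xi_0\in\mathcal C$.

Both estimators give one answer to all questions that share a vote vector $y$. If that answer is reversed, then $\hat f(y)d_{\xi_0}(y)<-2\delta$. This implies $\hat Q(\hat f(y),y)<\hat Q(-\hat f(y),y)$. So on $\mathcal E$ every such reversal reduces the number of errors.

(b) By compactness, it suffices to treat sequences of answer vectors whose fractions converge to some $\pi$. Let $\xi=(\pi,\theta)$.

The law $q_\xi$ determines $\xi$, by the triplet identity used, for example, in [1]. Indeed, let $k(j)$ be the level of evaluator $j$. Under $q_\xi$, distinct votes have product moment $\sigma_{jj'}=\theta_{k(j)}\theta_{k(j')}>0$. So $\theta_{k(j)}^2=\sigma_{jj'}\sigma_{jj''}/\sigma_{j'j''}$ for distinct $j,j',j''$. The mean $(2\pi-1)\theta_{k(j)}$ of vote $j$ then gives $\pi$.

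On $\mathcal E$, the set $\mathcal C$ is nonempty, and $\|q_{\xi'}-q_\xi\|_\infty\le4\delta+o(1)$ for all $\xi'\in\mathcal C$. By continuity and compactness, $\mathcal C$ shrinks to $\xi$ uniformly on $\mathcal E$. For large $m$ the output is thus $\operatorname{sign}d_\xi(y_i)$ whenever $d_\xi(y_i)\ne0$. The loss on $\mathcal E$ is then $R^{\rm env}(\xi)+o(1)$, and $\mathbb P(\mathcal E)\to1$.

(c) If $\theta_K=1$ or $\pi\in\{0,1\}$, the envelope is zero. Otherwise let $P_\pm(y)=P_\theta(\pm y)$, and let $\chi^2<\infty$ be their chi-square divergence, which is the same in both directions.

Draw $x^*$ uniformly with the given $\pi$. Given $x_i^*=\pm1$, the other vote vectors are independent of $y_i$. Call their law $A_\pm$. The error probability on question $i$ is at least
$$\sum_{y,y'}\min\{Q_\xi(1,y)A_+(y'),\,Q_\xi(-1,y)A_-(y')\}\ge R^{\rm env}(\xi)\big(1-{\rm TV}(A_+,A_-)\big).$$

The laws $A_\pm$ describe shuffled lists of independent draws that differ in the source of one draw. At least half of the $m-2$ common draws have the same source, say $P_+$. So for some $n\ge m/2$, the two laws arise by the same further randomization from $P_+^{\otimes n}$ and from $P_+^{\otimes n}$ with one random coordinate redrawn from $P_-$. The chi-square divergence of the latter from the former is $\chi^2/n$. Hence ${\rm TV}(A_+,A_-)\le\sqrt{\chi^2/(2m)}$. ∎

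**Proof of Theorem 3.** We show that the MLE is exactly Bayes. The prior is in the spirit of small-variance limits [2].

Take $\mathcal V$ from Lemma 1 and let $\lambda>0$. Draw $x^*$ uniformly. Independently, let $\theta=\tanh(\lambda v)$, where $v\in\mathcal V$ has probability proportional to $Z(\lambda v)^me^{-m\lambda c_v}$. By (1), the posterior probability of $x$ is proportional to
$$\sum_{v\in\mathcal V}\exp\big(m\lambda[\langle v,U(x)\rangle-c_v]\big).$$
This is within a factor $|\mathcal V|$ of $\exp(m\lambda\tilde G(U(x)))$.

There are finitely many data sets. So for one large $\lambda$, every posterior gives mass above $1/2$ to $\{x:U(x)=U(\hat x_{\rm MLE})\}$. By Lemma 1, the MLE's answer is then the unique Bayes action whenever $S(y_i)\ne0$. When $S(y_i)=0$, the posterior of $x_i^*$ is uniform, and both actions are Bayes.

An estimator that is nowhere worse than the MLE is also Bayes. Every data set has positive probability under the prior, so this estimator agrees with the MLE whenever $S(y_i)\ne0$.

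Now fix any $\theta$ and let $x^*$ be uniform. On questions with $S(y_i)=0$, both estimators err with conditional probability $1/2$. Their risks therefore have the same average over $x^*$. As one never exceeds the other, they are equal at every $x^*$. ∎

## IV. Size of the Excess Risk

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The mean absolute value of an $N(\mu,1)$ variable is
$$A(\mu)=\mu(2\Phi(\mu)-1)+2\phi(\mu).$$
Let $\mu_*\in(1,1.02)$ solve $A(\mu_*)=A_*:=\sqrt{2\log2}$, and put $\Delta_*=\Phi(\mu_*)-1/2\approx0.345$. In the next theorem, $m\to\infty$ before the panel varies.

**Theorem 4.** *(a) Take the panel $(n,1)$ with $\theta_1=\theta_2=\mu/\sqrt n$, where $0<\mu<\mu_*$. As $n\to\infty$, all limit points in $m$ of the MLE's risk tend to $1/2$, while $R^\circ\to\Phi(-\mu)$. So the excess risk comes arbitrarily close to $\Delta_*$.*

*(b) Along any sequence of panels and parameters with $\theta_K\to0$,*
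$$\limsup\ \limsup_{m\to\infty}\big[\bar R_m(\hat x_{\rm MLE};\theta)-R^\circ(\theta)\big]\le\Delta_*.$$

The MLE can thus be almost as poor as a coin toss on a panel where majority vote errs on fewer than 16% of the questions.

**Proof.** (a) The limit of $R^\circ$ follows from the central limit theorem. By Lemma 2, it remains to show that $\mathbb E_\theta f\to0$ for $f\in\mathcal M(\theta)$.

The rule that copies the expert has $G\ge\log2$, as $\eta=(0,1)$ shows. So $G_0(u_f)\ge\log2$. Pass to a subsequence along which $(f,S_2,S_1/\sqrt n)$ converges in law to some $(X,Y,V)$. Here $Y$ is a uniform sign independent of $V\sim N(\mu,1)$. Put $b=\mathbb E[XY]$ and $z=\mathbb E[XV]$. Second moments are bounded, so (3) and (4) give
$$D(b)+z^2/2\ge\log2.\tag{8}$$

Let $\psi=|\mathbb E[XY\mid V]|$, so that $\mathbb E\psi\ge|b|$. Since $\mathbb E[X\mid V]\pm\mathbb E[XY\mid V]=\mathbb E[X\mid V,Y=\pm1]$, we have $|\mathbb E[X\mid V]|\le1-\psi$. Thus $|z|\le\mathbb E[|V|(1-\psi)]$. The density of $|V|$ is below $0.8$, so
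$$\mathbb E[|V|\psi]\ge\int_0^\infty(|b|-0.8t)_+\,dt=5b^2/8.$$
This bound and the Cauchy-Schwarz inequality give, respectively,
$$|z|<A_*-5b^2/8,\qquad z^2\le(1+\mu^2)(1-|b|).$$

If $|b|\le3/4$, the first bound and $D(b)\le b^2/2+b^4/5$ yield
$$D(b)+z^2/2<\log2-b^2(5A_*/8-1/2-0.4b^2)\le\log2.$$
If $3/4<|b|<1$, put $q=(1-|b|)/2<1/8$. The second bound yields
$$z^2/2<2.05q<q\log(1/q)\le\log2-D(b).$$
Both contradict (8). Hence $|b|=1$, so $X=\pm Y$ and $\mathbb EX=0$.

(b) Take $f\in\mathcal M(\theta)$ of largest risk, and put
$$\rho=\mathbb E_\theta f=1-2R_f,\qquad\mu^2=\sum_kn_k\theta_k^2,\qquad\gamma_k=\operatorname{Cov}_\theta(f,S_k)/n_k.$$
Then $(u_f)_k/n_k=\gamma_k+\rho\theta_k$. Setting $f=0$ on $\{S=0\}$ changes neither $\rho$ nor $\gamma$, and makes $f$ odd and nondecreasing in each vote. Hence $\rho,\gamma_k\in[0,1]$.

Pass to a subsequence with $\rho\to\rho_0$ and $\mu\to\mu_0\in[0,\infty]$. Then $\liminf R^\circ\ge\Phi(-\mu_0)$. This follows from Pinsker's inequality if $\mu_0=0$ and from Lindeberg's theorem if $0<\mu_0<\infty$, and it is trivial if $\mu_0=\infty$. By Lemma 2, the limiting excess risk is at most $\Phi(\mu_0)-1/2-\rho_0/2$. It therefore suffices to prove
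$$\rho_0\ge2\Phi(\mu_0)-2\Phi(\mu_*)\qquad\text{when }\mu_0>\mu_*.\tag{9}$$

*Upper bound on $G(u_f)$.* For $\eta\in[0,1]^K$ we have $L(\eta,u_f)=\mathbb E_\theta\log\prod_j(1+\eta_{k(j)}f(y)y_j)$. Condition on $f=\pm1$, which has probability $\alpha_\pm=(1\pm\rho)/2$. Jensen's inequality gives
$$L(\eta,u_f)\le\sum_\pm\alpha_\pm\log\frac{\prod_k(1\pm\eta_k\theta_k)^{n_k}}{\alpha_\pm}\le\log2+\rho\sum_kn_k\theta_k\eta_k.$$
At $\eta=\gamma$, the left side is at least $\sum_kn_k[D(\gamma_k)+\rho\theta_k\gamma_k]$, because $\operatorname{atanh}\gamma_k\ge\gamma_k$. Hence $\sum_kn_kD(\gamma_k)\le\log2$.

Let $J(z)=D(z)-z^2/2$. The ratio $J(z)/z^4$ extends to a positive continuous function on $[0,1]$. Given $\epsilon>0$, it follows that for all sufficiently small $b\ge0$ and all $a\in[0,1-b]$,
$$J(a+b)\le(1+\epsilon)J(a)+\epsilon b^2.$$
Indeed, the first term suffices when $b/a$ is below a constant depending on $\epsilon$, and otherwise $J(a+b)=O_\epsilon(b^4)$.

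Apply this in (4) with $a=\gamma_k$ and $b=\rho\theta_k$, and use Cauchy-Schwarz on the quadratic part. We obtain
$$2G(u_f)\le(A_*+\rho\mu)^2+o(1+\mu^2).\tag{10}$$

*Lower bound on $G(u_f)$.* Compare $f$ with a rule in $\mathcal F$ that agrees with $\operatorname{sign}\langle\theta,S\rangle$ wherever this is nonzero. Take $w=\lambda\theta$ in (2), use $\log\cosh x\le x^2/2$, and optimize over $\lambda\ge0$. This gives
$$\sqrt{2G(u_f)}\ge\mathbb E_\theta|\langle\theta,S\rangle|/\mu\ge\mu.\tag{11}$$

If $\mu_0=\infty$, then (10) and (11) force $\rho_0=1$, and (9) holds. Otherwise the middle term of (11) tends to $A(\mu_0)$, so $A(\mu_0)\le A_*+\rho_0\mu_0$.

Let $\kappa=2\Phi(\mu_*)-1$. The function $\kappa\mu+2\phi(\mu)$ equals $A_*$ at $\mu_*$, and its derivative is at least $\kappa-2\phi(1)>0$. Therefore
$$\rho_0\mu_0\ge A(\mu_0)-\kappa\mu_0-2\phi(\mu_0)=\mu_0\big(2\Phi(\mu_0)-2\Phi(\mu_*)\big),$$
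which is (9). ∎

## V. Conclusion

The joint MLE matches the oracle at all accuracies only on panels where one fixed voting rule is always optimal. On every other panel it is asymptotically inadmissible, although it is admissible at each sample size. These negative results concern joint maximization and do not address the marginal MLE. We have proved that $\Delta_*$ is the largest excess risk only when $\theta_K\to0$. Whether it bounds the excess risk at all accuracies remains open.
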